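# Vehicle Routing with Δ Service Types per Vehicle: Ratio Θ(log Δ) When Depots or Speeds Vary, and Ω(Δ) When Both Do

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study minimum makespan vehicle routing with compatibility constraints when each vehicle can serve at most Δ types of customers. If the vehicles share one depot or share one speed, we give a randomized O(log Δ)-approximation algorithm, for any metric and any numbers of customers, vehicles and types. A better order of growth is NP-hard to achieve. If both depots and speeds vary, we show that for every sufficiently large constant Δ it is NP-hard to beat the ratio Δ/3, even on trees. The same construction rules out every constant ratio, unless P = NP, for fleets in which each vehicle serves either one type or all types. Such fleets admit a constant ratio when they share a depot or a speed.

**Keywords** vehicle routing, minimum makespan, compatibility constraints, approximation algorithm, hardness of approximation

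## 1 Introduction

Vehicles in a fleet commonly differ in where they start, how fast they move, and which customers they are qualified to serve. For the makespan objective, different depots alone admit a constant-factor approximation [7], and so do different speeds alone [11].

Qualifications behave differently. Yu, Nagarajan and Shen [24] introduced the vehicle routing problem with compatibility constraints (VRPCC), motivated by home care. They proved that its approximation threshold is Θ(log n) for n customers.

In their hard instances, the number of different services offered by one vehicle grows with the input. A care team, however, offers a short list of services, however large the city is. This paper asks how the length of that list governs approximability. If a vehicle offers at most Δ services, routing each service separately loses a factor Δ. The analogy with set cover [6] suggests that log Δ should suffice.

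We prove that log Δ is the right answer when either depots or speeds vary. When both vary, the loss of a factor Ω(Δ) is unavoidable.

### 1.1 Problem Definition and Formulation

We are given a finite metric $(V,c)$, in which distance zero is allowed, a set $V^+\subseteq V$ of $n\ge2$ customers, and a fleet $K$. Vehicle $k$ has a depot $r_k$, a speed $\lambda_k>0$ and a set $V_k\subseteq V^+$ of compatible customers. A solution assigns each customer to a compatible vehicle and gives each vehicle a closed route from its depot through its customers. The *makespan* is the largest ratio of route length to speed. We assume that a solution exists, and write OPT for the minimum makespan. The model of [24] has one depot and one speed.

Two customers have the same *type* if they are compatible with the same vehicles. We use three parameters.

- $\Delta\ge2$ bounds the number of types in each set $V_k$. The total number of types is unrestricted.
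- $L$ is the number of *speed classes*, that is, of distinct values $\lceil\log_2\lambda_k\rceil$.
- $\sigma^*\ge2$ is a number such that some optimal assignment $(T_k)_{k\in K}$ satisfies $\sum_{v\in T_k}2c(r_k,v)\le\sigma^*\lambda_k\mathrm{OPT}$ for all $k$. It measures the loss from returning to the depot after every customer. If an optimal solution has at most $p\ge2$ stops per route, one can take $\sigma^*=p$.

A *specialist* is a vehicle compatible with one type. A *generalist* is compatible with every customer.

### 1.2 Main Results

Our two main results are Theorems 2 and 3. Theorem 1 shows that Theorems 3(a) and 4 are tight up to constant factors. All our algorithms are randomized, always meet their guarantees, and run in expected polynomial time.

**Theorem 1.** *For every sufficiently large constant Δ, VRPCC is NP-hard to approximate within a factor Ω(log Δ). This holds with one depot, one speed, a star metric, and $|V_k|\le\Delta$ for all $k$.*

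**Theorem 2.** *For every sufficiently large constant Δ, it is NP-hard to distinguish $\mathrm{OPT}\le1$ from $\mathrm{OPT}\ge\Delta/3$ in VRPCC with multiple depots, a tree metric and $L=O(\Delta\log^2\Delta)$. This holds under either of the following restrictions:*

*(a) each vehicle is compatible with at most Δ types;*

*(b) each vehicle is a specialist or a generalist.*

**Theorem 3.** *Suppose that each vehicle is compatible with at most Δ types.*

*(a) If the vehicles share one depot or share one speed, VRPCC has an O(log Δ)-approximation algorithm.*

*(b) For arbitrary depots and speeds, it has an O(L log Δ)-approximation algorithm.*

**Theorem 4.** *For arbitrary depots, speeds and compatibility sets, VRPCC has an $O(\log\sigma^*)$-approximation algorithm. In particular, the ratio is O(log p) if some optimal solution has at most $p\ge2$ stops per route.*

**Corollary 5.** *Suppose that each vehicle is a specialist or a generalist. With one depot or one speed, there is a constant-factor approximation algorithm. With arbitrary depots and speeds, there is an O(L)-approximation algorithm, and for every sufficiently large constant L a ratio $\Omega(L/\log^2L)$ is NP-hard to achieve.*

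We do not prove an upper bound in terms of Δ alone when both depots and speeds vary. In that setting, any α-approximation for the problem without compatibility constraints gives the ratio αΔ by separating the types. Theorem 2 shows that the linear dependence on Δ cannot be reduced. We have not optimized the constants in our algorithms.

The proof of Theorem 2 places specialists at every level of a tree. Given a coloring of the types, they can eliminate all but Δ colors from each leaf. Conversely, every solution of small makespan yields a coloring. See Section 2.

The algorithm of Theorem 3 first computes O(log n) tours per vehicle. It then thins them to O(log Δ) tours, abandoning some customers. We price customers by spanning tree cost shares, and a local lemma keeps the abandoned cost small *for every vehicle simultaneously*. The abandoned customers are then served by short detours and extra trips. See Section 3.

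### 1.3 Related Work

To our knowledge, the best previous ratios for the instances of Theorem 3(a) are O(log n), by the method of [24], and O(Δ), by separating the types and applying [7] or [11]. Li [16] recently improved the ratio for one depot and different speeds, without compatibility constraints, to 6. Prasad, Choi and Sundaram [20] study a special case with Δ = 2, in which each task is either generic or tied to one kind of vehicle.

For set cover with sets of size at most Δ, the threshold is about ln Δ [6, 23]. Two obstacles separate that result from Theorem 3. A tour may contain arbitrarily many customers of each type, and a bound on the average load does not bound the makespan.

We borrow several ideas.

- The local lemma was used for degree-dependent covering bounds in [10], and for gradual sparsification in [14, 9]. The special case of Theorem 4 with p stops is close to these results.
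- Lemma 8 adapts Harvey's stratification of matrix entries [12] to nonlinear functions.
- The cost shares are due to Bird [1]. Sampling tours and cheaply reconnecting what they miss appears, for a min-sum objective, in [2].
- Theorem 1 combines the set cover reduction of [17] with a local version of the rotation in [24].
- The use of cliques as capacity constraints in Theorem 2 follows Chekuri and Khanna [3].

## 2 Hardness of Approximation for VRPCC

### 2.1 One Depot and One Speed

A label cover instance consists of a bipartite graph $(U\cup W,E)$, an alphabet $\mathbb Z_R$, and maps $\pi_e:\mathbb Z_R\to\mathbb Z_R$. A labeling $\xi$ satisfies $e=(u,w)$ if $\pi_e(\xi_u)=\xi_w$. We use the following standard consequence of [8, 21]. For every constant $\epsilon\in(0,1/2)$, it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most an $\epsilon$ fraction of the edges. This holds for regular graphs whose degree $d$ and alphabet size $R$ are at most $\epsilon^{-O(1)}$.

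*Proof of Theorem 1.* Fix an integer $C\ge1$ and take $\epsilon=1/(9C^2)$. Fix a set $\mathcal X\subseteq\{0,1\}^R$ in which every pattern on at most $4C$ coordinates occurs. Random sampling and a union bound give such a set of size $O(2^{4C}C\log R)$, which is a constant.

The metric is a star with the depot at its center and one leaf for each $i\in\mathbb Z_R$, at distance $1/2$. There is a vehicle $(u,\alpha)$ of speed 1 for each $u\in U\cup W$ and $\alpha\in\mathbb Z_R$. At leaf $i$ we put a customer for each edge $e=(u,w)$ and each $x\in\mathcal X$. This customer is compatible with $(u,\alpha)$ if $x_{\pi_e(\alpha+i)}=1$, and with $(w,\beta)$ if $x_{\beta+i}=0$. Each vehicle is compatible with at most $Rd|\mathcal X|=2^{O(C)}$ customers.

Suppose that $\xi$ satisfies all edges. Send each vehicle $(u,\alpha)$ to leaf $\xi_u-\alpha$. Every customer is served, whichever value $x_{\xi_w}$ takes, and the makespan is 1.

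Conversely, suppose that the makespan is at most $C$. Then some leaf $i$ is visited by at most $C|U\cup W|$ vehicles. Let $\Lambda_u$ consist of the values $\alpha+i$ for which $(u,\alpha)$ visits it. By regularity, at least half of the edges have $|\Lambda_u|+|\Lambda_w|\le4C$.

On each such edge, $\pi_e(\Lambda_u)$ meets $\Lambda_w$. Otherwise some $x\in\mathcal X$ is 0 on the first set and 1 on the second, and its customer is unserved. Choosing labels uniformly from the nonempty lists therefore satisfies an expected fraction at least $1/(8C^2)>\epsilon$ of the edges. Taking the largest $C$ that Δ allows gives $C=\Omega(\log\Delta)$. □

### 2.2 Different Depots and Different Speeds

We use the following theorem of Krokhin, Opršal, Wrochna and Živný [13]. For every constant $\kappa\ge4$, it is NP-hard to distinguish κ-colorable graphs from graphs that cannot be colored with $\binom{\kappa}{\lfloor\kappa/2\rfloor}-1$ colors.

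The lexicographic power $G^{[p]}$ has vertex set $V(G)^p$. Two tuples are adjacent if their entries at the first differing coordinate are adjacent in $G$.

**Lemma 6.** *If $G$ is κ-colorable, then $G^{[p]}$ is $\kappa^p$-colorable. If $G$ is not $M$-colorable, then every assignment of $M$ colors to the vertices of $G^{[p]}$ has a monochromatic clique of size $2^p$.*

*Proof.* For the first claim, color each coordinate. For the second, use induction on $p$; the case $p=0$ is trivial. For each $u\in V(G)$, the tuples beginning with $u$ contain a monochromatic clique of size $2^{p-1}$. Give $u$ its color. Two adjacent vertices of $G$ receive the same color, and the union of their cliques is a clique. □

*Proof of Theorem 2.* Set
$$\kappa=q=\Delta^2,\qquad p=\lceil\log_2q\rceil,\qquad h=\lceil\Delta p\ln\kappa\rceil=O(\Delta\log^2\Delta).$$
Since $\log(\Delta^h)=O(\Delta\log^3\Delta)$, we have $\Delta^h<\binom{\kappa}{\lfloor\kappa/2\rfloor}$ for large Δ. It is therefore NP-hard to distinguish κ-colorable graphs $G$ from those that are not $\Delta^h$-colorable.

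Let $H=G^{[p]}$. Its vertices will be the types. We may assume that $H$ has a $q$-clique, since otherwise Lemma 6 excludes the second case.

*Construction.* Start with a complete Δ-ary tree of height $h$, whose leaves have height 0. For each leaf $z$ and each $q$-clique $Q$ of $H$, attach a gadget to $z$, consisting of:

- a center, joined to $z$ by an edge of length Δ;
- $\Delta q^{\Delta-1}$ customers of each type $a\in Q$, each joined to the center by its own edge of length 1;
- one *local vehicle* for each tuple in $Q^\Delta$, with speed 6 and its depot at the center.

For part (a), a local vehicle is compatible with the types in its tuple. For part (b), it is a generalist. The argument below applies to both.

For $j=1,\dots,h$, let $\ell_j$ be the total edge length below a node of height $j-1$, gadgets included. Give length $\ell_j$ to each edge from height $j$ to height $j-1$. Then $\ell_{j+1}=2\Delta\ell_j$. At every node of height $j\ge1$, place one specialist of speed $4\ell_j$ for each type.

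There are $h+1$ speeds, and the construction has polynomial size because Δ is constant.

*Suppose that $G$ is κ-colorable.* Fix a proper coloring of $H$ with $\kappa^p$ colors. We give each tree node $z$ a set $S_z$ of outstanding colors, starting with all colors at the root.

At an internal node $z$, split $S_z$ as evenly as possible into Δ parts, one for each child. Each specialist at $z$ whose type has a color in part $i$ goes to child $i$ and serves all customers of its type below that child. Its route has length at most $4\ell_j$, where $j$ is the height of $z$. Child $i$ inherits $S_z$ without part $i$. Every child $z'$ then satisfies
$$|S_{z'}|-\Delta\le|S_z|-\lfloor|S_z|/\Delta\rfloor-\Delta\le(1-1/\Delta)(|S_z|-\Delta).$$
By the choice of $h$, every leaf has at most Δ outstanding colors.

The vertices of a clique have distinct colors. Hence the set $S$ of unserved types in any gadget has $|S|\le\Delta$. For $a\in S$, consider the tuples having exactly one entry in $S$, that entry being $a$. Their number is
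$$\Delta(q-|S|)^{\Delta-1}\ge\Delta q^{\Delta-1}(1-1/\Delta)^{\Delta-1}\ge\Delta q^{\Delta-1}/3.$$
The corresponding vehicles can serve the gadget's customers of type $a$, taking at most three each. Different types use different vehicles, so $\mathrm{OPT}\le1$.

*Suppose that some solution has makespan less than Δ/3.* A local vehicle travels less than $2\Delta$, so it stays in its gadget. A specialist at height $j$ travels less than $2\Delta\ell_j$. It can neither move to the parent of its depot nor visit all Δ children.

Fix a type $a$. Descend from the root, always choosing a child that the current node's specialist for $a$ does not visit. We reach a leaf $z(a)$ that no specialist for $a$ visits. The map $a\mapsto z(a)$ assigns $\Delta^h$ colors to the vertices of $H$.

If $G$ is not $\Delta^h$-colorable, Lemma 6 gives a $q$-clique $Q$ whose vertices all map to one leaf. The gadget for $Q$ at this leaf has $\Delta q^\Delta$ customers, all served by its $q^\Delta$ local vehicles. One vehicle serves at least Δ of them, which takes time at least $2\Delta/6=\Delta/3$. This is a contradiction. □

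## 3 An O(log Δ)-Approximation Algorithm

Let $\tau_0=\max_v\min_{k:v\in V_k}2c(r_k,v)/\lambda_k$. Then $\tau_0\le\mathrm{OPT}\le n\tau_0$. We try the guesses $\tau=2^i\tau_0$ for $0\le i\le\lceil\log_2n\rceil$, discard those for which Lemma 7 below fails, and return the best solution. We may thus assume $\mathrm{OPT}\le\tau\le2\,\mathrm{OPT}$.

Set $B_k=\lambda_k\tau$. A *bundle* of vehicle $k$ is a set $T\subseteq V_k$ together with a tour from $r_k$ through $T$ of length at most $B_k$. Subsets of bundles are bundles, by shortcutting. Families of bundles are counted with multiplicity. For weights $\omega_{kv}$, we write $\omega_k(T)=\sum_{v\in T}\omega_{kv}$.

```
Algorithm 1: Approximation Algorithm for VRPCC
  input : an instance and a guess τ
  output: one route for each vehicle
1 Generate bundles that cover every customer many times (Lemma 7).
2 Group the customers and compute their cost shares (Sections 3.3, 3.4).
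3 Keep O(log Δ) bundles for each vehicle (Lemma 9).
4 Serve the remaining customers by detours and extra trips (Lemma 10).
```

We use two known algorithms.

- *Orienteering* [4]. Given nonnegative prizes, a root and a length bound, one can find in polynomial time a tour within the bound that collects at least one third of the maximum prize.
- *Assignment rounding* [15, 22]. Suppose that a fractional assignment of jobs gives machine $k$ load at most $x_k$, using only jobs of size at most $y_k$ on that machine. Then one can find in polynomial time an integral assignment, within its support, with loads at most $x_k+y_k$.

### 3.1 Generating Bundles

The first step runs the greedy coverage algorithm of [5, 24] with multiplicative weights.

**Lemma 7.** *Let $\omega_{kv}\in[0,1]$ be given whenever $\{v\}$ is a bundle of $k$. Let $\sigma\ge1$ and $N\ge32\log_2n$. Suppose that the customers can be covered by one bundle $T_k^*$ per vehicle with $\omega_k(T_k^*)\le\sigma$. Then, in time polynomial in $N$ and the input size, we can find $N$ bundles per vehicle, each with $\omega_k(T)\le2\sigma$, such that every customer lies in at least $N/16$ bundles in total.*

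*Proof.* Fix a vehicle $k$ and prizes $\pi_v\ge0$. Let $P$ be the largest prize of a bundle of weight at most σ. We first find a bundle of weight at most $2\sigma$ and prize at least $P/6$.

Assume $P>0$. The best singleton bundle determines $P$ within a factor $n$, so after $O(\log n)$ guesses we have a value $\mu\in(P/4,P/2]$. Run orienteering on the customers $v$ for which $\{v\}$ is a bundle, with the reduced prizes $\max\{0,\pi_v-\mu\omega_{kv}/\sigma\}$. Keep the visited customers of positive reduced prize. They have prize at least $(P-\mu)/3\ge P/6$. If their weight exceeds $2\sigma$, take a subset of weight in $[\sigma,2\sigma]$. Its prize is at least $\mu>P/4$.

In one *round*, the vehicles choose such bundles in turn, ignoring the prizes of customers already covered in that round. The prize left uncovered in $T_k^*$ is at most six times the gain of vehicle $k$. So a round covers at least $1/7$ of the total prize.

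Start with unit prizes, and after each round halve the prizes of the customers it covered. After $N$ rounds the total prize is at most $n(13/14)^N$. A customer covered in $i$ rounds has prize $2^{-i}$, and hence
$$i\ge N\log_2(14/13)-\log_2n\ge N/10-N/32\ge N/16.\qquad\square$$

### 3.2 Selecting Few Bundles

One bundle can affect the remaining work of arbitrarily many vehicles. We therefore need a local lemma that bounds the total influence of a variable rather than the number of functions it affects.

**Lemma 8.** *Let Γ exceed a sufficiently large absolute constant. Let $X_1,\dots,X_M$ be independent random variables with finite ranges, and let $f_1,\dots,f_I$ be nonnegative functions of them. Suppose that changing $X_j$ changes $f_i$ by at most $a_{ij}$, and that for all $i$ and $j$,*
$$\sum_{j'}a_{ij'}\le\Gamma,\qquad\sum_{i'}a_{i'j}\le\Gamma,\qquad\mathbb Ef_i\le\Gamma^{-8}.$$
*Then some outcome has $f_i\le1$ for all $i$. It can be found in expected polynomial time, provided that sampling the variables and computing the conditional expectations of the $f_i$ take polynomial time.*

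*Proof.* For $s\ge0$, define
$$\theta_s=2^{-s}\Gamma^{-2},\quad S_{is}=\{j:a_{ij}\ge\theta_s\},\quad n_{is}=|S_{is}|,\quad f_{is}=\mathbb E[f_i\mid X_j,\ j\in S_{is}].$$
Then $n_{is}\le\Gamma/\theta_s$ and $\sum_sn_{is}\theta_s\le2\Gamma$. Also $f_{is}=f_i$ for large $s$.

Let $A_{i0}$ be the event $f_{i0}>1/2$. For each $s\ge1$ with $S_{is}\ne S_{i,s-1}$, let $A_{is}$ be the event
$$f_{is}-f_{i,s-1}>\delta_{is}:=\frac{n_{is}\theta_s}{8\Gamma}+\frac1{8s^2}.$$
There are at most $I(M+1)$ events. Since $\sum_{s\ge1}\delta_{is}\le1/2$, avoiding all of them gives $f_i\le1$ for all $i$.

Markov's inequality gives $\Pr[A_{i0}]\le2\Gamma^{-8}$. For $s\ge1$, condition on the variables in $S_{i,s-1}$. Then $f_{is}$ has mean $f_{i,s-1}$ and depends on at most $n_{is}$ further variables, each of influence at most $2\theta_s$. The bounded differences inequality [18], together with $n_{is}\theta_s^2\le2^{-s}/\Gamma$, yields
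$$\Pr[A_{is}]\le\exp\Big(-\frac{\delta_{is}^2}{2n_{is}\theta_s^2}\Big)\le\exp\Big(-\frac{n_{is}}{128\Gamma^2}-\frac{2^s\Gamma}{128s^4}\Big).\tag{1}$$

Set $z(A_{is})=4^{-s}\Gamma^{-7}$. A variable lies in $S_{is}$ for at most $\Gamma/\theta_s=2^s\Gamma^3$ indices $i$. So the events involving any one variable have total $z$-value at most $2\Gamma^{-4}$. Writing $A\sim A_{is}$ when the two events share a variable, we obtain
$$\prod_{A\sim A_{is}}(1-z(A))\ge\exp(-4n_{is}\Gamma^{-4}).$$

For large Γ, it follows that
$$\Pr[A_{is}]\le z(A_{is})\prod_{A\sim A_{is}}(1-z(A)).\tag{2}$$
For $s=0$, this holds because $n_{i0}\le\Gamma^3$. For $s\ge1$, the first term in the exponent of (1) has magnitude at least $4n_{is}\Gamma^{-4}$, and the second at least $s\ln4+7\ln\Gamma$.

Under condition (2), the algorithm of Moser and Tardos [19] avoids all events after at most $\sum_Az(A)/(1-z(A))\le I$ resamplings in expectation. □

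For $\sigma\ge2$, put $N_0=64\lceil c_0\ln\sigma\rceil$, where $c_0$ is a sufficiently large absolute constant, and put $N_t=8^tN_0$. Let $N(\sigma)$ be the smallest $N_t$ that is at least $32\log_2n$.

**Lemma 9.** *Suppose that each vehicle has $N=N(\sigma)$ bundles and that every customer lies in at least $N/16$ bundles. Let $\omega_{kv}\ge0$ satisfy $\omega_k(T)\le\sigma$ for each given bundle $T$ of each vehicle $k$. In expected polynomial time, we can select at most $N_0$ bundles per vehicle and assign the set $U$ of uncovered customers fractionally, with fractions $\phi_{kv}$, so that*
$$\sum_{v\in U}\phi_{kv}\,\omega_{kv}\le1/\sigma\quad\text{for every }k.\tag{3}$$
*Moreover, $\phi_{kv}>0$ only if $v$ lies in one of the given bundles of $k$.*

*Proof.* For each customer $v$, take $N/16$ bundles containing it and sort them by the weight $\omega_{kv}$ of their owner $k$. Let $\phi_{kv}$ be the fraction of the lighter $N/32$ bundles that belong to $k$. Keep $v$ in the heavier $N/32$ bundles and temporarily delete it from all others.

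Put $w_{kv}=\sigma\phi_{kv}\omega_{kv}$. For every vehicle $k$, and every trimmed bundle $T$ of any vehicle $l$,
$$\sum_vw_{kv}\le\sigma\cdot\frac{32}N\cdot N\sigma=32\sigma^2,\qquad\sum_{k'}w_{k'}(T)\le\sigma\,\omega_l(T)\le\sigma^2.\tag{4}$$
The second bound holds because $v\in T$ and $\phi_{k'v}>0$ imply $\omega_{k'v}\le\omega_{lv}$.

Let $\gamma_t=(2-2^{-t})/64$ and $d_t=\gamma_tN_t$, which is an integer. We proceed through decreasing values of $t$. At stage $t$, each vehicle has $N_t$ bundles, each *active* customer lies in exactly $d_t$ bundles, and the other customers lie in none. Initially $N_t=N$ and all customers are active. Further trimming achieves this, since $\gamma_t\le1/32$.

To pass from stage $t+1$ to stage $t$, give each vehicle $N_t$ slots. Fill each slot independently and uniformly from that vehicle's $N_{t+1}$ bundles. For an active customer $v$, the number $Y_v$ of slots containing it has mean $\gamma_{t+1}N_t$. By Chernoff's bound,
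$$\Pr[Y_v<d_t]\le\exp\Big(-\frac{(\gamma_{t+1}-\gamma_t)^2N_t}{2\gamma_{t+1}}\Big)\le\exp(-2^tN_0/1024).$$

We apply Lemma 8 to the slots and the functions
$$f_k=2^{t+1}\sum_{v\text{ active}}w_{kv}\,\mathbf 1[Y_v<d_t].$$
A slot of vehicle $l$ has influence at most $2^{t+1}\sum_Tw_k(T)$ on $f_k$, where $T$ ranges over the current bundles of $l$. By (4), these influences sum to at most $2^{t+1}N_{t+1}\sigma^2$ for each slot. For each function they sum to at most $2^{t+1}N_td_{t+1}\cdot32\sigma^2$. Both sums are bounded by
$$\Gamma=2^{t+1}N_{t+1}^2\sigma^2.$$

We have $\ln\Gamma=O(t+\ln N_0+\ln\sigma)$. Thus, for large $c_0$ and all $t\ge0$,
$$\mathbb Ef_k\le\Gamma\exp(-2^tN_0/1024)\le\Gamma^{-8}.$$
Each $Y_v$ is a sum of independent indicators, so the conditional expectations can be computed by dynamic programming. Lemma 8 gives an outcome with all $f_k\le1$.

Deactivate the customers with $Y_v<d_t$, and trim the new bundles to restore the invariant. For each $k$, the customers deactivated in this step have total $w_k$-weight at most $2^{-t-1}$.

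At stage 0, every active customer is covered, and the inactive ones have total $w_k$-weight at most 1. Restoring the selected bundles to their original contents can only cover more customers. This proves (3). □

### 3.3 Serving the Remaining Customers

Routing costs are not additive. A few uncovered customers spread along a path can cost as much to visit as the whole path. We handle this by attaching them to covered customers of the same type.

Partition the customers into *groups*, and give each group $a$ a scale $D_a>0$. Call a family of bundles *σ-grouped* if each bundle $T$, with owner $k$, has the following properties.

- **(G1)** If $T$ meets $a$, then $k$ is compatible with every customer of $a$.
- **(G2)** If $v\in T\cap a$, then $c(r_k,v)\le D_a\le B_k$.
- **(G3)** $\sum_{a:\,T\cap a\ne\emptyset}\ell(T,a)\le\sigma B_k$, where $\ell(T,a)=D_a+\mathrm{MST}(T\cap a)$.

Here MST denotes the length of a minimum spanning tree.

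**Lemma 10.** *Suppose that we are given a σ-grouped family with $N=N(\sigma)$ bundles per vehicle, in which every customer lies in at least $N/16$ bundles. In expected polynomial time, we can serve all customers with routes of length at most $(3N_0+55)B_k$.*

*Proof.* For each group $a$, add an artificial root joined to each of its customers by an edge of length $D_a$. Compute a minimum spanning tree of the group and this root. Let $\omega_v$ be the length of the edge from $v$ to its parent.

Every nonempty $S\subseteq a$ satisfies Bird's inequality [1],
$$\omega(S)\le D_a+\mathrm{MST}(S).\tag{5}$$
Indeed, replace the parent edges of $S$ by a spanning tree of $S$ and one edge to the root. The graph remains connected, so (5) follows from minimality.

By (5) and (G3), Lemma 9 applies with $\omega_{kv}=\omega_v/B_k$. Each vehicle travels the tours of its selected bundles. The set $U$ of uncovered customers satisfies
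$$\sum_{v\in U}\phi_{kv}\omega_v\le B_k/\sigma\quad\text{for every }k.\tag{6}$$
We serve some of $U$ by detours and divide the rest into *batches*. Each batch $E$ will lie in one group $a$, have diameter at most $4D_a$, and be contained in a tree of length $t_E$ with
$$D_a+t_E\le2\sigma\,\omega(E).\tag{7}$$

*Heavy branches.* The *branch* of $v\in U$ consists of $v$ and the descendants connected to it through uncovered customers not yet placed in a batch. While some branch has weight at least $D_a$, make a lowest such branch $E$ a batch.

The branches of its top vertex's children have weight less than $D_a$, so $E$ has diameter at most $2D_a$. Also $t_E\le\omega(E)$ and $D_a\le\omega(E)$, which gives (7).

An uncovered child of the artificial root has weight $D_a$, so it is eventually removed. Hence every remaining customer of $U$ is joined to a covered customer by a path of length less than $D_a$, made of parent edges of remaining customers.

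*Light branches.* Assign each covered customer to one selected bundle containing it. For a selected bundle $T$ and a group $a$ meeting it, let $E$ be the set of remaining customers of $a$ whose paths end at customers assigned to $T$.

If $\omega(E)\le\ell(T,a)/\sigma$, the owner $k$ of $T$ serves $E$ by traversing these parent edges twice. This is allowed by (G1). By (G3), all such detours add at most $2B_k$ to the tour of $T$.

Otherwise, make $E$ a batch. By (G2), it lies within distance $2D_a$ of $r_k$, so its diameter is at most $4D_a$. Its parent edges and a minimum spanning tree of $T\cap a$ connect it. Therefore
$$D_a+t_E\le\ell(T,a)+\omega(E)\le(\sigma+1)\,\omega(E),$$
which gives (7).

*Extra trips.* Double the tree of each batch $E$, and cut the resulting tour into paths of length at most $D_a$ that cover $E$. By (7), the number of paths is at most
$$1+2t_E/D_a\le4\sigma\,\omega(E)/D_a.$$
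Regard each path as a job of size $D_a$. Assign it to vehicle $k$ with fraction $\sum_{v\in E}\phi_{kv}\omega_v/\omega(E)$. By (6), vehicle $k$ receives fractional load at most $4B_k$.

If $k$ receives a positive fraction, then one of its given bundles meets $E$. By (G1) and (G2), it is compatible with all of $E$, has $D_a\le B_k$, and has its depot within $5D_a$ of every customer of $E$. It can therefore perform the job in a trip of length at most $11D_a$.

Assignment rounding gives vehicle $k$ jobs of total size at most $5B_k$, and thus extra trips of total length at most $55B_k$. Its selected tours and detours have total length at most $3N_0B_k$. □

### 3.4 Proofs of the Approximation Guarantees

*Proof of Theorem 3.* We begin with part (b), which includes the case of one speed. Round all speeds up to powers of two, losing a factor 2. Let $\sigma=2\Delta$ and $N=N(\sigma)$. Apply Lemma 7 with zero weights to obtain $LN$ bundles per vehicle.

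For each customer, some speed class owns at least $N/16$ bundles containing it. Assign the customer to that class and delete it from the bundles of other classes. Replace each vehicle by $L$ copies, giving each copy $N$ of its bundles.

Group customers by type and assigned class, and let $D_a$ be the common budget $B_k$ of that class. Properties (G1) and (G2) are immediate. A bundle meets at most Δ groups, and each has $\ell(T,a)\le2B_k$, so (G3) holds. Lemma 10 gives each copy a route of length $O(\log\Delta)B_k$. Concatenating the routes of the copies proves part (b).

Now suppose that there is one depot $r$ and that speeds are arbitrary. Serve the customers at distance zero from $r$ at no cost. Group the others by type and by the integer $j$ with $2^{j-1}<c(r,v)\le2^j$, and give such a group the scale $2^j$. Let $\sigma=26\Delta$, and generate $N(\sigma)$ bundles per vehicle by Lemma 7 with zero weights. Property (G1) is immediate. Property (G2) holds because $2c(r,v)\le B_k$ for each customer in a bundle of $k$.

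For (G3), fix a bundle whose tour has length $\ell\le B_k$, and fix a type. Let $T_j$ be the bundle's customers of this type at scale $2^j$. Extend the function $c(r,\cdot)$ linearly along the edges of the tour, so that it is 1-Lipschitz along the tour. Let $\ell_j$ be the length of the part of the tour on which it lies in the band $(2^{j-2},2^{j+1}]$. Then $\sum_j\ell_j\le3\ell$.

Consider two customers of $T_j$ that are consecutive along the tour. If the subpath between them stays in the band, their distance is at most its length. Otherwise the subpath has length at least $2^{j-2}$ inside the band, while their distance is at most $2^{j+1}$. It follows that $\mathrm{MST}(T_j)\le8\ell_j$.

Every nonempty $T_j$ has $2^j\le\ell$, so these scales sum to at most $2\ell$. Each type thus contributes at most $26B_k$ to (G3), and Lemma 10 completes the proof. □

*Proof of Theorem 4.* By trying powers of two, we may assume that we know a value $\sigma\in[\sigma^*,2\sigma^*]$; values above $2n$ are never needed. Set $\omega_{kv}=2c(r_k,v)/B_k$, which is at most 1 whenever $\{v\}$ is a bundle of $k$.

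The optimal solution satisfies the hypothesis of Lemma 7. Apply that lemma with $N=N(2\sigma)$, and then Lemma 9 with parameter $2\sigma$. Each vehicle receives $O(\log\sigma)$ tours.

Regard each uncovered customer $v$ as a job of size $\omega_{kv}$ on vehicle $k$. By (3) and assignment rounding, these jobs can be assigned with loads at most 2. Serving them by individual round trips adds at most $2B_k$ to each route. □

*Proof of Corollary 5.* The hardness follows from Theorem 2(b), using the largest Δ that the given $L$ allows.

For the algorithms, follow the proof of Theorem 3 with twice as many bundles and twice as many copies of each vehicle. Assign each customer either to the specialists or to the generalists, and also to a speed class when there are several depots. By averaging, we can do this so that the chosen vehicles own at least $N/16$ bundles containing the customer. Delete the customer from all other bundles.

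Treat all customers assigned to generalists as a single new type. Every bundle now meets only one type, and (G1) still holds. The same groupings are therefore σ-grouped with $\sigma=26$. Lemma 10 gives the ratio $O(1)$ for one depot and $O(L)$ in general. □
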